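# The best ratio of drift to diffusion for spike-timing-dependent plasticity at a weak synapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-timing-dependent plasticity (STDP) turns the causal effect of presynaptic spikes into a drift of the synaptic weight, and chance pairings into diffusion. We determine how large the first can be relative to the second in the single-synapse setting of Stubenrauch, Auer, Kempter, and Lindner. Poisson spikes of rate $\nu$ reach a leaky integrate-and-fire neuron with rate $r$ and white-noise intensity $D$ through an instantaneous excitatory synapse. Its weight $w$ is held fixed during a session, and all results are asymptotic for $w\to0$. Let $\mathcal R$ be the squared timing-dependent drift divided by twice the diffusion coefficient (the larger of its values for true and shuffled input), and let $L=\ln(D/w^2)$. Consider pair rules with $m$ linear presynaptic traces and a window not narrower than $w^2/D$. If $m\to\infty$ at any speed, their largest long-time value of $\mathcal R$ is

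$$[1+o(1)]\,\frac{\nu r w^2}{\pi D}\,\frac{L}{\sum_{k\in\mathbb Z}\operatorname{sech}(2\pi^2km/L)},$$

attained by geometrically spaced time constants. For bounded $m$, which includes the usual exponential window, $\mathcal R=O(w^2)$. For $m\gg L$, the optimal window approaches an inverse square root. Asymptotically, no function of the two spike trains then distinguishes true from shuffled input in a shorter time at given error probabilities.

## I. INTRODUCTION

A synapse that learns from spike timing has to separate the postsynaptic spikes it helped to cause from those that would have occurred anyway. The former produce a systematic drift of the weight, and the latter make it diffuse [2]. The exposure needed for reliable learning is set by the ratio of the squared drift to the diffusion coefficient, which does not depend on the amplitude of plasticity.

Stubenrauch, Auer, Kempter, and Lindner [1] computed both coefficients for a synapse that carries Poisson spikes to a noisy leaky integrate-and-fire (LIF) neuron. For a potentiation window $\Delta_ce^{-\tau/\tau_c}$ without depression, their approximations for the cross-correlation part of the drift and for the diffusion coefficient are

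$$\delta D^{(1)}\approx\Delta_c\nu\left[w\,\alpha(i/\tau_c)+\tfrac12w^2\beta(i/\tau_c)\right],\qquad D^{(2)}\approx\tfrac14r\nu\Delta_c^2\tau_c. \tag{1}$$

Here $\alpha$ and $\beta$ are the susceptibilities to modulations of the mean and of the noise intensity. It is natural to ask how much a different window, or a different kind of rule, could gain. Equation (1) cannot answer this. Because $\beta$ has a nonzero high-frequency limit [3], it would predict an unlimited gain as $\tau_c\to0$.

Related questions have been studied before. Pfister *et al.* [4] derived STDP windows as likelihood gradients for neurons with escape noise. The data needed to detect a connection with a fixed correlogram window are analyzed in Ref. [5], and inference of connections between LIF neurons in Ref. [6]. The square-root singularity of spike-triggered averages under white noise is known [7], as is the logarithmic gain that a borderline singularity can give in estimation [8]. Geometrically spaced exponentials are a standard approximation to power laws [9]. Benna and Fusi [10] built an inverse-square-root kernel from such time scales to slow down forgetting. Bounds on response by fluctuations and information are also established [11,12]. To our knowledge, these works give neither the optimum for a given number of traces nor a sharp limit over all spike-based rules for this neuron.

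Here we derive both, in the limit of a weak synapse with frozen weight. The first result is a lower bound on the long-time diffusion of any pair rule with $m$ traces whose window is not narrower than $w^2/D$. A matching construction works whenever $m\to\infty$. The second result is a sharp lower bound on the exposure time of arbitrary rules. Neither uses a diffusion approximation of the Poisson input or a Gaussian closure.

Section II defines the models. Section III treats pair rules, and Sec. IV treats arbitrary rules. Two lemmas are proved in the appendices.

## II. MODELS

### A. Synapse model

A *plasticity rule* assigns a weight change $\Delta$ to the presynaptic train $\eta$ and the postsynaptic train $x$ of a training session. It may be any measurable function of these trains, of the model parameters, and of independent noise. It has no access to the membrane voltage.

A *pair rule* sums over all pairs of spikes in the session,

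$$\Delta=\sum_{i,j}\kappa(t_j^{\rm post}-t_i^{\rm pre}). \tag{2}$$

The window $\kappa$ is real, bounded, and exponentially decaying on both sides. It may depend on $w$ in any way. We call $\|\kappa\|_2^2/\|\kappa\|_\infty^2$ its *width*.

Let $\mathcal F_m$ be the set of real functions in $L^2(0,\infty)$ that solve a nontrivial homogeneous linear differential equation of order at most $m$ with constant real coefficients. A pair rule has *$m$ traces* if the restriction of $\kappa$ to $\tau\ge0$ lies in $\mathcal F_m$. These are the windows generated by $m$ linearly coupled variables driven by $\eta$, including cascades and damped oscillations. The branch $\tau<0$ is not restricted further. The window of Ref. [1] has one trace and width at least $\min(\tau_c,\tau_{ac})/2$, where $\tau_{ac}$ is its depression time constant.

### B. Neuron model

As in Ref. [1], time is measured in membrane time constants, and

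$$\dot v=-v+\mu+\sqrt{2D}\,\xi(t)+w\,\eta(t). \tag{3}$$

The input $\eta$ is Poissonian with rate $\nu$, and $\xi$ is independent Gaussian white noise. When $v\ge1$, the neuron fires and $v$ is reset to $0$. The firing rate is $r_w$, and $r=r_0$.

We hold $w>0$ fixed during a session, which is the slow-weight assumption behind Eq. (1). We abbreviate

$$t_w=\frac{w^2}{D},\qquad L=\ln\frac1{t_w},\qquad \mathcal J=\frac{\nu rw^2}{\pi D}. \tag{4}$$

Noise blurs a voltage jump of size $w$ in a time of order $t_w$.

The parameters $\mu\in\mathbb R$ and $D,\nu>0$ are fixed, and $w\to0$. Positive constants $c,C,\gamma$ depend only on $\mu,D,\nu$. Error terms are uniform in all other quantities unless a limit is specified for them.

### C. Training session

A *cycle* consists of a postsynaptic interspike interval $I$ and the presynaptic spike times $0<t_1<\dots<t_N\le I$ within it. Successive cycles are independent. Their law is $P$, and $P_0$ is the law at $w=0$.

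To isolate the role of timing we use a *shuffled control* $Q$. Under $Q$, the interval has the same law as under $P$, but the presynaptic spikes are redrawn from an independent Poisson process of rate $\nu$. Thus $Q$ keeps both firing rates and removes the cross-correlation.

A session consists of $n$ cycles and has mean duration $T=n/r_w$. We use the same letters for the laws of a session. For a rule with finite variances, not both zero, define

$$\delta D^{(1)}=\frac{\langle\Delta\rangle_P-\langle\Delta\rangle_Q}{T},\qquad D^{(2)}=\frac{\max(\operatorname{Var}_P\Delta,\operatorname{Var}_Q\Delta)}{2T},\qquad \mathcal R_n=\frac{[\delta D^{(1)}]^2}{2D^{(2)}}. \tag{5}$$

The product $\mathcal R_nT$ is the squared signal-to-noise ratio of one session. We write $\mathcal R_\infty=\limsup_{n\to\infty}\mathcal R_n$.

## III. SYNAPTIC DYNAMICS WITH $m$ TRACES

The optimum is expressed through the lattice sum

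$$\Theta(h)=\sum_{k\in\mathbb Z}\operatorname{sech}\frac{kh}2=\frac{2\pi}h\sum_{k\in\mathbb Z}\operatorname{sech}\frac{2\pi^2k}h,\qquad \Lambda_m=\frac{2\pi m}{\Theta(L/m)}. \tag{6}$$

The two forms of $\Theta$ are related by Poisson summation. Since $\max(1,2\pi/h)\le\Theta(h)\le1+2\pi/h$, the number $\Lambda_m$ lies between $\frac12\min(2\pi m,L)$ and $\min(2\pi m,L)$.

Our candidate window vanishes for $\tau<0$, and for $\tau\ge0$ it is

$$\kappa_m(\tau)=\frac{\sqrt{2\pi}}{\Theta(h)}\sum_{k=1}^m\sqrt{2\lambda_k}\,e^{-\lambda_k\tau},\qquad\lambda_k=e^{kh},\quad h=\frac Lm. \tag{7}$$

**Theorem 1.** Let $w\to0$.

(a) Every pair rule with $m$ traces and width at least $t_w$ satisfies

$$\mathcal R_\infty\le[1+o(1)]\,\mathcal J\left(\sqrt{\Lambda_m}+C\right)^2. \tag{8}$$

(b) If also $m\to\infty$, then $\kappa_m$ eventually has width at least $t_w$, and uniformly in $n\ge1$ it gives

$$\mathcal R_n\ge[1-o(1)]\,\mathcal J\Lambda_m. \tag{9}$$

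Part (a) is a lower bound on the diffusion at a given drift. For the window of Ref. [1] it gives $\mathcal R_\infty=O(w^2)$, whatever the amplitudes, provided that $\tau_c,\tau_{ac}\ge2t_w$. The rest of this section proves the theorem.

### A. Effect of a weak synapse on one cycle

For a signed measure $M$ on cycles, let $\|M\|_*=\int(1+I+N)^2\,d|M|$. Appendices A and B prove the following statement.

**Lemma 1.** Under $P_0$, the interval has a density $p(t)\le Ce^{-\gamma t}$ and finite moments of all negative orders. There is a function $\sigma(s,t)$, $0<s<t$, with

$$\left|\sigma(s,t)-\frac1{\sqrt{\pi D(t-s)}}\right|\le C(1+1/t)^2, \tag{10}$$

such that $\Sigma=\sum_{k=1}^N\sigma(t_k,I)$ satisfies

$$\|P-(1+w\Sigma)P_0\|_*\le Cw^2. \tag{11}$$

The variance of $\Sigma$ diverges logarithmically, which is the origin of $L$. The remainder in Eq. (11) includes the events in which an input spike lifts the voltage over the threshold at once.

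Redrawing the presynaptic spikes is a bounded operation in $\|\cdot\|_*$. Therefore

$$\|Q-(1+w\bar\Sigma)P_0\|_*\le Cw^2,\qquad\bar\Sigma=\nu\int_0^I\sigma(s,I)\,ds, \tag{12}$$

and $\bar\Sigma$ has all moments under $P_0$. In particular, $P$ and $Q$ are within $Cw$ of $P_0$ in $\|\cdot\|_*$, and $r_w=r+O(w)$.

For a bounded function $\varphi$, put $Y_\varphi=\sum_k\varphi(I-t_k)$. Under $P_0$ and given $I$, the $t_k$ form a Poisson process. Equations (11) and (12) and Campbell's covariance formula give

$$\langle Y_\varphi\rangle_P-\langle Y_\varphi\rangle_Q=\nu w\int_0^\infty\varphi\,G\,d\tau+O(w^2\|\varphi\|_\infty), \tag{13}$$

$$G(\tau)=\int_\tau^\infty\sigma(t-\tau,t)\,p(t)\,dt=\frac{P_0(I>\tau)}{\sqrt{\pi D\tau}}+O(e^{-\gamma\tau}). \tag{14}$$

### B. Drift coefficient

The event $I\ge s$ is determined by the input before time $s$. Hence $\langle\sum_k\varphi(t_k)\rangle=\nu\int\varphi(s)P(I\ge s)\,ds$ under both $P$ and $Q$. Pairs with negative lag therefore do not contribute to $\delta D^{(1)}$.

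Write the left side of Eq. (13) as $\int\varphi\,da$, where $a$ is a signed measure on $[0,\infty)$. It has total mass zero, and $\int(1+\tau)\,d|a|\le Cw$. Let $p_w$ be the law of $I$ under $P$. Sorting the causal pairs by the number $l$ of additional cycles they span gives

$$\langle\Delta\rangle_P-\langle\Delta\rangle_Q=\sum_{l=0}^{n-1}(n-l)\int\kappa\,d(a*p_w^{*l}).$$

By dominated convergence,

$$\lim_{n\to\infty}\delta D^{(1)}=\int\kappa\,dC_{x\eta},\qquad C_{x\eta}=r_w\sum_{l\ge0}a*p_w^{*l}. \tag{15}$$

This is the cross-correlation term that Eq. (1) approximates.

Let hats denote Laplace transforms, and put $d=p_w-p$, a measure of total variation $O(w)$. Then

$$\frac{\hat C_{x\eta}}{r_w}=\frac{\hat a}{1-\hat d}+\frac{\hat a\,\hat p}{(1-\hat d)(1-\hat p_w)}. \tag{16}$$

By the geometric series, the first term is the transform of $a$ plus a measure of total variation $O(w^2)$.

For the second term, note that on $\operatorname{Re}s\ge0$ we have $|\hat a|,|\hat d|\le Cw\min(1,|s|)$. We also have $|1-\hat p|\ge c\min(1,|s|)$, since $p$ is a density with finite positive mean. The second term is thus bounded by $Cw|\hat p|$. By the Paley–Wiener theorem it is the transform of a function with $L^2$ norm $O(w)$.

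Define $g=0$ for $\tau<0$ and

$$g(\tau)=\frac1{\sqrt\pi}\int_1^{e^L}e^{-\lambda\tau}\frac{d\lambda}{\sqrt\lambda}\le\tau^{-1/2},\qquad\tau>0. \tag{17}$$

Replacing the upper limit by infinity changes $g$ by $O(w)$ in $L^1$. It gives $\tau^{-1/2}\operatorname{erfc}\sqrt\tau$, which differs from $\sqrt{\pi D}\,G$ by a fixed $L^2$ function. With $(\cdot,\cdot)$ the scalar product in $L^2$, Eqs. (13)–(16) yield

$$\left|\lim_{n\to\infty}\delta D^{(1)}\right|\le\frac{\nu r_ww}{\sqrt{\pi D}}\Big[|(\kappa,g)|+C\|\kappa\|_2+Cw\|\kappa\|_\infty\Big]. \tag{18}$$

If the width is at least $t_w$, the last term is at most $C\|\kappa\|_2$. This is the only use of the width condition.

### C. Diffusion coefficient

Under $Q$ and given $x$, the variance of $\Delta$ is $\nu\int[\sum_j\kappa(t_j^{\rm post}-t)]^2dt$, integrated over the session. Apply Fatou's lemma to the cycles far from both ends, and drop the squared mean of the filtered train. This gives

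$$\liminf_{n\to\infty}2D^{(2)}\ge\nu\int|\hat\kappa(i\omega)|^2S_w(\omega)\frac{d\omega}{2\pi},\qquad S_w=r_w\frac{1-|\hat p_w(i\omega)|^2}{|1-\hat p_w(i\omega)|^2}. \tag{19}$$

Here $\hat\kappa$ is the two-sided transform, and $S_w$ is the power spectrum of the renewal train $x$.

At $w=0$, both the numerator and the denominator of the fraction are comparable to $\min(1,\omega^2)$. By Lemma 1, each changes by $O(w)\min(1,\omega^2)$ at weight $w$. Hence $c\le S_0\le C$, and $S_w/S_0\to1$ uniformly. For $|\omega|\ge1$ we have $|r/S_0-1|\le C|\hat p(i\omega)|$, so $r/S_0-1\in L^2$. We conclude that

$$\liminf_{n\to\infty}2D^{(2)}\ge[1-o(1)]\,\nu r\|\kappa\|_S^2,\qquad\|\kappa\|_S^2=\int|\hat\kappa|^2\frac{S_0}r\frac{d\omega}{2\pi}\ge c\|\kappa\|_2^2. \tag{20}$$

### D. How much can $m$ traces capture?

It remains to compare $(\kappa,g)$ with $\|\kappa\|_S$. Appendix C proves the required extremal property.

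**Lemma 2.** Uniformly in $m$ and $f\in\mathcal F_m$, we have $(f,g)^2\le[1+o(1)]\,\Lambda_m\|f\|_2^2$.

Let $q(s)=\prod_k(s+\lambda_k)$ be the denominator of the Laplace transform of the causal branch of $\kappa$. Let $\Pi$ project $L^2(0,\infty)$ orthogonally onto the solutions of $q(d/d\tau)f=0$. Then $(\kappa,g)=(\kappa,\Pi g)$. Lemma 2 with $f=\Pi g$ gives $\|\Pi g\|_2^2\le[1+o(1)]\Lambda_m$.

Put $B(s)=q(-s)/q(s)$, so that $|B|\le1$ on $\operatorname{Re}s\ge0$. For $\lambda>0$, the transform of $\Pi e^{-\lambda\tau}$ is

$$\frac{1-B(\lambda)B(s)}{s+\lambda}.$$

Indeed, the factor $s+\lambda$ cancels, and the difference from $1/(s+\lambda)$ vanishes at the $\lambda_k$ with their multiplicities. Integrating over $\lambda$ gives

$$|\widehat{\Pi g}(i\omega)|\le\frac2{\sqrt\pi}\int_1^\infty\frac{d\lambda}{\sqrt\lambda\,|\lambda+i\omega|}\le\frac C{\sqrt{1+|\omega|}}.$$

Together with $r/S_0-1\in L^2$, this shows that $\int|\widehat{\Pi g}|^2\,|r/S_0-1|\,d\omega\le C$. By the Cauchy–Schwarz inequality,

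$$(\kappa,g)^2\le\|\kappa\|_S^2\int|\widehat{\Pi g}|^2\frac r{S_0}\frac{d\omega}{2\pi}\le\|\kappa\|_S^2\big([1+o(1)]\Lambda_m+C\big). \tag{21}$$

Equations (18), (20), and (21) prove Theorem 1(a). ∎

### E. A window that reaches the bound

The normalized exponentials $e_u(\tau)=\sqrt{2\lambda}\,e^{-\lambda\tau}$, with $\lambda=e^u$, obey

$$(e_u,e_{u'})=\operatorname{sech}\frac{u-u'}2,\qquad\int_0^\infty e_u\,\tau^{-1/2}d\tau=\sqrt{2\pi}. \tag{22}$$

For the window (7) it follows that

$$\int_0^\infty\frac{\kappa_m}{\sqrt\tau}\,d\tau=\Lambda_m,\qquad\Lambda_m-C\le\|\kappa_m\|_2^2\le\Lambda_m,\qquad\kappa_m\le C\min(\tau^{-1/2},w^{-1})\,e^{-\tau/2}. \tag{23}$$

The second relation uses $\sum_l|l|\operatorname{sech}(lh/2)\le C/h^2\le C\Theta^2$. The third uses $\sum_k\sqrt{\lambda_k\tau}\,e^{-\lambda_k\tau/2}\le C\Theta$ and $\sum_k\sqrt{\lambda_k}\le C\Theta/w$. Since $\Lambda_m\to\infty$, the width eventually exceeds $t_w$.

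*Pairs within a cycle.* The pairs formed with the spike that ends the same cycle contribute $Y=Y_{\kappa_m}$. Because $|G-(\pi D\tau)^{-1/2}|\le C$, Eq. (13) gives

$$\langle Y\rangle_P-\langle Y\rangle_Q=\frac{\nu w}{\sqrt{\pi D}}[\Lambda_m+O(1)]. \tag{24}$$

Under $P_0$ we have $\langle Y^2|I\rangle\le\nu\Lambda_m+C$. The Poisson moment formula also gives

$$\langle|\Sigma|Y^2\,|\,I\rangle_0\le\nu\!\int\!|\sigma|\kappa_m^2+2\nu^2\!\int\!|\sigma|\kappa_m\int\!\kappa_m+\nu(\nu\Lambda_m+C)\!\int\!|\sigma|,$$

with integrals over the lag $\tau\in(0,I)$. By Eqs. (10) and (23), the mean of the right side is $O(w^{-1}+L)$. Likewise $\langle|\bar\Sigma|Y^2\rangle_0=O(L)$. Since $Y^2\le CN^2/w^2$, Eqs. (11) and (12) imply

$$\langle Y^2\rangle_P,\ \langle Y^2\rangle_Q\le\nu\Lambda_m+C. \tag{25}$$

*Pairs across cycles.* Under each of $P,Q,P_0$ we have $\langle N^2\rangle\le C$, $\langle e^{-I/2}\rangle\le e^{-c}$, and $\langle1/I\rangle\le C$. The first two bounds follow from Lemma 1. For the last, $I\le t$ requires either two input spikes by time $t$ or a rise of the unperturbed voltage to $1-w\ge1/2$. Both events have probability $O(t^2)$.

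Let $Y_{j,l}$, $l\ge1$, collect the pairs between input spikes in cycle $j$ and the spike that ends cycle $j+l$. By Eq. (23),

$$0\le Y_{j,l}\le CN_j\,I_{j+1}^{-1/2}\,e^{-(I_{j+2}+\dots+I_{j+l})/2}.$$

Thus $\langle Y_{j,l}^2\rangle\le Ce^{-cl}$. Terms with the same $l$ are independent when their indices $j$ differ by more than $l$. The sum of all $Y_{j,l}$ therefore has standard deviation at most

$$\sum_{l\ge1}\sqrt{Cn(2l+1)e^{-cl}}\le C\sqrt n. \tag{26}$$

The later intervals have the same law under $P$ and $Q$, and $\|P-Q\|_*\le Cw$. Hence the two means of $Y_{j,l}$ differ by at most $Cwe^{-cl}$.

In total, the two means of $\Delta$ differ by $n\nu w[\Lambda_m+O(1)]/\sqrt{\pi D}$. Both variances are at most $n(\sqrt{\nu\Lambda_m}+C)^2$. Inserting these into Eq. (5) proves Theorem 1(b). ∎

## IV. CAN ANY OTHER RULE LEARN FASTER?

For $m/L\to\infty$, the ratio in Theorem 1 saturates at $\mathcal JL$. A triplet rule, a nonlinear trace, or a very narrow coincidence detector might be expected to extract more from the spike trains. The next theorem covers all of them. We write $\Phi$ for the standard normal distribution function.

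**Theorem 2.** Let $w\to0$.

(a) For every $n$ and every plasticity rule for which Eq. (5) is defined,

$$\mathcal R_nT\le4\left(e^{[1+o(1)]\mathcal JLT/4}-1\right). \tag{27}$$

In particular, $\mathcal R_n\le[1+o(1)]\mathcal JL$ if $\mathcal JLT\to0$.

(b) Let $\mathcal JLT\to\theta\in(0,\infty)$ and fix $z\in\mathbb R$. For every plasticity rule and every threshold $s$ with $Q(\Delta>s)\le\Phi(-z)$,

$$P(\Delta>s)\le\Phi(\sqrt\theta-z)+o(1). \tag{28}$$

Equality holds for the pair rule $\kappa_m$ with $m/L\to\infty$ and a suitable threshold.

### A. Drift and diffusion of an arbitrary rule

Let $X=Y_\varphi$, where $\varphi(\tau)=(\pi D\tau)^{-1/2}$ on $[t_w,1]$ and $\varphi=0$ elsewhere. The Poisson moment formulas give

$$\langle X\rangle_0=O(1),\qquad\langle X^2\rangle_0=\frac{\nu L}{\pi D}+O(1),\qquad\langle X^4\rangle_0=O(w^{-2}). \tag{29}$$

By Eq. (10), $\Sigma=X+X'+X''$. Here $X'$ sums $(\pi D\tau)^{-1/2}$ over the lags below $t_w$ and has mean $O(w)$. The rest satisfies $|X''|\le CN(1+1/I)^2$ and has a bounded second moment. Thus $P$ is within $O(w^2)$ of $(1+wX+wX'')_+P_0$ in total variation.

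We regard square roots of measures as vectors in $L^2$. Their squared distance, the squared Hellinger distance, is at most the total variation norm of the difference of the measures. We also have

$$\left|\sqrt{(1+wX+wX'')_+}-\sqrt{1+wX}\right|\le w|X''|,\qquad\left|\sqrt{1+wX}-1-\tfrac12wX\right|\le\tfrac18w^2X^2.$$

Treating Eq. (12) in the same way, we obtain

$$\sqrt P=\sqrt{1+wX}\sqrt{P_0}+O(w)=(1+\tfrac12wX)\sqrt{P_0}+O(w),\qquad\sqrt Q=\sqrt{P_0}+O(w). \tag{30}$$

For one cycle, therefore, $\|\sqrt P-\sqrt Q\|^2=[1+o(1)]\nu w^2L/(4\pi D)$. Overlaps multiply over independent cycles and are unaffected by the rule's own noise. So the overlap $\varrho=(\sqrt P,\sqrt Q)$ of a whole session satisfies

$$\varrho^{-2}=e^{[1+o(1)]\mathcal JLT/4}.$$

We finish with Nishiyama's inequality [12], which has a short proof. For the session laws,

$$\varrho\,(\langle\Delta\rangle_P-\langle\Delta\rangle_Q)=\big((\Delta-\langle\Delta\rangle_Q)\sqrt Q,\sqrt P\big)-\big((\Delta-\langle\Delta\rangle_P)\sqrt P,\sqrt Q\big).$$

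The vector $(\Delta-\langle\Delta\rangle_Q)\sqrt Q$ is orthogonal to $\sqrt Q$. The first term thus has modulus at most $[(1-\varrho^2)\operatorname{Var}_Q\Delta]^{1/2}$, and the second is bounded likewise. Hence $\mathcal R_nT\le4(\varrho^{-2}-1)$, which proves part (a). ∎

### B. Minimal exposure time

In part (b) we have $nw^2\to0$. Define $\zeta$ by $1+\zeta=(1+wX)/(1+w\langle X\rangle_0)$. By Eq. (30), the squared Hellinger distance from $P$ to the probability measure $(1+\zeta)P_0$ is $O(w^2)$ per cycle. The same holds for $Q$ and $P_0$. Making these two replacements therefore changes the session laws by $o(1)$ in total variation.

Equation (29) gives $\langle\zeta\rangle_0=0$, $n\langle\zeta^2\rangle_0\to\theta$, and $n\langle\zeta^4\rangle_0\to0$. Under $P_0$, the sum $Z=\sum_{j\le n}\zeta_j$ thus converges in law to $\mathcal N(0,\theta)$. Moreover, $\sum_j\zeta_j^2\to\theta$ and $\max_j|\zeta_j|\to0$ in probability, so the log-likelihood ratio is

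$$\sum_j\ln(1+\zeta_j)=Z-\theta/2+o(1)$$

in probability. By Le Cam's third lemma [13], $Z$ converges to $\mathcal N(\theta,\theta)$ under the alternative. The Neyman–Pearson lemma now gives Eq. (28).

To show equality, use Eq. (23):

$$\big\|\kappa_m-\tau^{-1/2}\mathbf 1_{[t_w,1]}\big\|_2^2=L-\Lambda_m+O(1). \tag{31}$$

This is $o(L)$ when $m/L\to\infty$, and both functions have bounded $L^1$ norm. Together with Eq. (26), it follows that $w(\Delta-\langle\Delta\rangle_0)/\sqrt{\pi D}-Z\to0$ in mean square under $P_0$. By contiguity, the rescaled weight change has the same two limit laws as $Z$. Choosing $s$ as the upper $\Phi(-z)$ quantile of $\Delta$ under $Q$ completes the proof. ∎

Suppose that both error probabilities must be at most $\Phi(-z)$, with $z>0$ fixed. By part (b), the shortest possible mean exposure is

$$T_{\min}=[1+o(1)]\,\frac{4\pi Dz^2}{\nu rw^2\ln(D/w^2)}, \tag{32}$$

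and a pair rule achieves it.

## V. DISCUSSION

We have determined how far the single-synapse dynamics of Ref. [1] can be improved at weak coupling by changing the plasticity rule. With a bounded number of traces and a width of at least $t_w$, the ratio of squared timing-dependent drift to diffusion is $O(w^2)$. Additional traces raise it to $\mathcal JL$. At that point, rules beyond spike pairs give no further leading-order reduction of the exposure time.

Equation (6) describes the whole crossover. For $1\ll m\ll L$, each trace is worth $2\nu rw^2/D$, which depends on the mean input only through the firing rate. For $m$ of order $L$, saturation is rapid. Time constants spaced by a factor of 100 asymptotically reach about 95% of the limit, and a factor of 10 reaches 99.9%. Under the width condition and for $m\to\infty$, oscillating traces, negative coefficients, and a tuned depression branch do not improve these values.

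The results have limits. They are asymptotic, and we have not computed the constant in Eq. (8). For $w=0.1$ and $D=0.2$, values used in Ref. [1], one has $L\approx3$. This is less than the contribution $2\pi$ of a single trace, and we claim no improvement at these parameters. We also have not removed the width condition from Theorem 1(a), although Theorem 2 does not need it. Finally, the bounds concern the timing-dependent part of learning. They do not restrict learning from differences in firing rate, or rules that read the voltage.

Filtered noise changes the high-frequency response of the LIF neuron [14], and a finite synaptic rise time smooths the voltage jump. We expect such time scales to replace $t_w$ as the cutoff when they exceed it. Proving this, and allowing the weight to change appreciably within a session, remain open.

## APPENDIX A: RESPONSE OF THE INTERVAL DENSITY

Put $y=(1-v)/\sqrt{2D}$. Between input spikes, $y$ has generator $\frac12\partial_y^2+(b-y)\partial_y$, with $b=(1-\mu)/\sqrt{2D}$. A cycle starts at $y_0=1/\sqrt{2D}$ and ends when $y\le0$. An input spike is a kick $y\to y-\epsilon$, with $\epsilon=w/\sqrt{2D}$.

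Without kicks, let $K_s(y,z)$ be the transition density with absorption at zero, and put $\rho_s=K_s(y_0,\cdot)$. Let $f_\tau(y)$ be the first-passage density from $y$. With $\tau=t-s$, we have $p(t)=\int\rho_sf_\tau\,dy$. We define

$$\sigma(s,t)=-\frac1{\sqrt{2D}\,p(t)}\int_0^\infty\rho_s\,\partial_yf_\tau\,dy=-\frac{\langle\partial_y\ln f_\tau(y(s))\,|\,I=t\rangle_0}{\sqrt{2D}}. \tag{A1}$$

We use the Bessel-bridge representation of this first-passage problem [15]. A Brownian motion from $y$ that first hits zero at time $\tau$ is the modulus of a three-dimensional Brownian bridge $\mathbf X$ from $y\mathbf e$ to $0$, where $|\mathbf e|=1$. By Girsanov's theorem, the drift $b-y$ weights this path by

$$\exp\left[\frac{y^2}2-by+\frac{(1-b^2)\tau}2+\int_0^\tau\Big(b|\mathbf X_u|-\frac{|\mathbf X_u|^2}2\Big)du\right].$$

The quadratic term under the integral turns the heat kernel into Mehler's kernel. Hence

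$$f_\tau(y)=2\pi y\,e^{y^2/2-by+(1-b^2)\tau/2}H_\tau(y\mathbf e,0), \tag{A2}$$

$$H_\tau(\mathbf x,\mathbf x')=(2\pi\sinh\tau)^{-3/2}\exp\left[-\frac{(|\mathbf x|^2+|\mathbf x'|^2)\cosh\tau-2\mathbf x\cdot\mathbf x'}{2\sinh\tau}+\Psi_\tau(\mathbf x,\mathbf x')\right].$$

Here $e^{\Psi_\tau}$ is the mean of $\exp(b\int|\mathbf X_u|du)$ over the oscillator bridge from $\mathbf x$ to $\mathbf x'$. That bridge equals $[\mathbf x\sinh(\tau-u)+\mathbf x'\sinh u]/\sinh\tau$ plus a Gaussian process independent of the endpoints. Since $\int_0^\tau\sinh u\,du/\sinh\tau\le1$, the function $\Psi_\tau$ is $|b|$-Lipschitz in each argument.

Equation (A2) gives $p(t)\le Ct^{-3/2}e^{-y_0^2/(2t)}$ for $t\le1$, so all negative moments of $I$ are finite. Inserted into Eq. (A1), it gives

$$\sqrt{2D}\,\sigma=(\coth\tau-1)\langle|\mathbf x|\rangle-\langle|\mathbf x|^{-1}\rangle+O(1). \tag{A3}$$

The averages refer to the density proportional to

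$$H_s(y_0\mathbf e,\mathbf x)H_\tau(\mathbf x,0)\propto\exp\left[-\frac{|\mathbf x|^2}{2V}+\frac{y_0\,\mathbf e\cdot\mathbf x}{\sinh s}+\Psi(\mathbf x)\right],\qquad\frac1V=\coth s+\coth\tau, \tag{A4}$$

where $\Psi$ is $2|b|$-Lipschitz. Put $M=1+1/t$ and fix a sufficiently small $\delta>0$.

*Short lags, $M\sqrt\tau\le\delta$.* Here $s\ge t/2$, so $\coth s$ and $1/\sinh s$ are at most $2M$. The variable $\mathbf z=\mathbf x/\sqrt\tau$ has density proportional to $e^{-|\mathbf z|^2/2+\Xi(\mathbf z)}$, with

$$|\Xi|\le CM\sqrt\tau\,(1+|\mathbf z|^2)\le\tfrac14(1+|\mathbf z|^2).$$

The means of $|\mathbf z|$ and $|\mathbf z|^{-1}$ therefore differ by $O(M\sqrt\tau)$ from their standard Gaussian values $2\sqrt{2/\pi}$ and $\sqrt{2/\pi}$. Equation (A3) becomes $\sqrt{2D}\,\sigma=\sqrt{2/(\pi\tau)}+O(M)$, which implies Eq. (10).

*Other lags.* Now $1/\tau\le CM^2$, and it suffices to show $|\sigma|\le CM^2$. The Gaussian part of Eq. (A4) has variance $V\le1/2$ per component and a mean of modulus $\bar x=y_0\sinh\tau/\sinh t\le y_0$. Because $\Psi$ is Lipschitz, the normalized factor $e^\Psi$ has a bounded second moment under this Gaussian. The Cauchy–Schwarz inequality in three dimensions gives

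$$\langle|\mathbf x|\rangle\le C,\qquad\langle|\mathbf x|^{-1}\rangle\le C/\max(\bar x,\sqrt V).$$

If $s\le\min(1,t/2)$, then $\bar x\ge y_0/(2\cosh1)$. Otherwise $1/V\le CM^2$. Since $0\le\coth\tau-1\le1/\tau$, Eq. (A3) gives $|\sigma|\le CM^2$ in both cases. This proves Eq. (10).

## APPENDIX B: LINEARIZATION IN THE SYNAPTIC WEIGHT

### 1. Survival and smoothing

Let $W(y)=y+A(2-e^{-(2|b|+2)y})$. For large $A$, the generator applied to $W$ is at most $-1-y/2\le-\gamma W$ on $y>0$. Kicks decrease $W$. For any prescribed kick times and any starting point $y>0$, it follows that

$$\langle[1+y(s)]\,\mathbf 1_{I>s}\rangle\le Ce^{-\gamma s}(1+y). \tag{B1}$$

For $s\le1$, we bound $K_s$ by the Gaussian kernel without absorption. For $s>1$, we use $K_s=K_{s-1}K_1$ and Eq. (B1). This gives

$$\sup_z\,(1+z)K_s(y,z)\le C(1+s^{-1/2})e^{-\gamma s}(1+y). \tag{B2}$$

The function $K_s(y,\cdot)$, extended by zero, is log-concave. To see this, impose absorption only at dyadic times. The resulting density is a marginal of a Gaussian restricted to an orthant, and such marginals are log-concave by Prékopa's theorem [16]. These densities decrease to $K_s(y,\cdot)$.

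In particular $K_s(y,\cdot)$ is unimodal. Integration by parts on both sides of its maximum yields

$$\int(1+z)|\partial_zK_s|\,dz\le2\sup_z\,(1+z)K_s+\int K_s\,dz.$$

For functions on $\mathbb R$, put $\|u\|=\sup_y|u(y)|/(1+y_+)$ and $\nabla u(y)=u(y-\epsilon)-u(y)$. Let $K_su(y)=\int K_s(y,z)u(z)\,dz$ for $y>0$, and $K_su(y)=0$ otherwise. Moving the shift from $u$ to the kernel gives

$$\|K_s\nabla u\|\le C\epsilon\,(1+s^{-1/2})e^{-\gamma s}\|u\|. \tag{B3}$$

### 2. Interactions between kicks

Fix the entire sequence of kick times $0=t_0<t_1<t_2<\cdots$, where $t_0$ is not a kick. Take a continuous, compactly supported test function with $|\varphi(t)|\le e^{\gamma t/4}$. Define

$$u_s(y)=\int_0^\infty\varphi(s+\tau)f_\tau(y)\,d\tau\quad(y>0),\qquad u_s(y)=\varphi(s)\quad(y\le0).$$

By Eq. (B1), $\|u_s\|\le Ce^{\gamma s/4}$. Let $\rho^{(k)}$ be the law of the surviving process just before $t_k$, including all earlier kicks. Switching on the kicks one at a time gives the exact identities

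$$\langle\varphi(I)|\eta\rangle=\int\varphi\,p\,dt+\sum_k\rho^{(k)}[\nabla u_{t_k}],\qquad\rho^{(k)}[u]=K_{t_k}u(y_0)+\sum_{1\le j<k}\rho^{(j)}[\nabla K_{t_k-t_j}u]. \tag{B4}$$

Insert the second into the first. This produces single-kick terms $K_{t_k}\nabla u_{t_k}(y_0)$ and a double sum over $j<k$.

To bound the term $(j,k)$, apply Eq. (B1) up to time $t_{j-1}$ and then Eq. (B3) twice. Its modulus is at most

$$C\epsilon^2e^{-3\gamma t_k/4}\,[1+(t_j-t_{j-1})^{-1/2}]\,[1+(t_{j+1}-t_j)^{-1/2}]. \tag{B5}$$

The gaps between kicks are independent exponential variables. The $L^{3/2}$ norm of (B5) over $\eta$ is therefore at most $C\epsilon^2e^{-ck}$. The sum over $j<k$ has $L^{3/2}$ norm $O(\epsilon^2)$.

### 3. A single kick

We use standard local estimates for parabolic equations with smooth coefficients [17]. They bound the first two spatial derivatives of a solution by its supremum on a larger cylinder. They hold in the interior and up to a boundary on which the solution vanishes.

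Choose a smooth cutoff $\chi$ that equals $1$ for $y\le y_0/3$ and $0$ for $y\ge2y_0/3$. We split $K_s\nabla u_s(y_0)=\int\rho_s\nabla u_s\,dy$ accordingly.

*Near the threshold.* Extended by zero to $s\le0$, the density $\rho_s$ solves the forward equation on $0<y<5y_0/6$. It is at most $Ce^{-\gamma s}$ there, by the Gaussian bound for $s\le1$ and Eq. (B2) for $s>1$. Its first two derivatives obey the same bound on $[0,2y_0/3]$. In particular, $p(s)=\frac12\rho_s'(0)\le Ce^{-\gamma s}$.

Extend $\chi\rho_s$ by zero to $y<0$. Its second derivative is then a measure of total variation at most $Ce^{-\gamma s}$. Moving the shift onto $\chi\rho_s$ and applying Taylor's formula in $L^1$ gives

$$\int\chi\rho_s\nabla u_s\,dy=\epsilon\int_0^\infty(\chi\rho_s)'u_s\,dy+O(\epsilon^2e^{-3\gamma s/4}).$$

*Away from the threshold.* The function $u_s$ solves the backward equation. Interior estimates on cylinders of radius $c/(1+y)$ give $|u_s''(y)|\le Ce^{\gamma s/4}(1+y)^3$ for $y\ge y_0/4$. The process without absorption has bounded moments, so Eq. (B1) and the Cauchy–Schwarz inequality give $\int(1+y)^3\rho_s\,dy\le Ce^{-\gamma s/2}$. Therefore

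$$\int(1-\chi)\rho_s\nabla u_s\,dy=-\epsilon\int(1-\chi)\rho_su_s'\,dy+O(\epsilon^2e^{-\gamma s/4}).$$

Insert the definition of $u_s$ into both leading terms. In the second, differentiation under the integral is justified by Eq. (A2). In the first, integrate by parts at fixed $\tau$. By Eq. (A1), their sum gives

$$K_s\nabla u_s(y_0)=w\int_s^\infty\varphi(t)\sigma(s,t)p(t)\,dt+O(w^2e^{-\gamma s/4}). \tag{B6}$$

Now take the supremum over $\varphi$ in Eqs. (B4)–(B6). The conditional law of $I$ differs from $p(t)[1+w\sum_{0<t_k<t}\sigma(t_k,t)]\,dt$ by a signed measure $M_\eta$, and $\int e^{\gamma t/4}d|M_\eta|$ has $L^{3/2}$ norm $O(w^2)$ over $\eta$.

If $N(t)$ counts the kicks up to time $t$, then $\sup_t[1+t+N(t)]^2e^{-\gamma t/4}$ has a finite third moment. Hölder's inequality gives Eq. (11) and completes the proof of Lemma 1. ∎

## APPENDIX C: OPTIMAL TIME CONSTANTS

### 1. Reduction to positive sums of real exponentials

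This step is classical in least-squares approximation of completely monotonic functions [18]. We include the argument.

Since $\mathcal F_m$ is closed under scalar multiplication, maximizing $(f,g)^2/\|f\|_2^2$ is equivalent to minimizing $\|f-g\|_2$. A minimizer exists. Indeed, along a minimizing sequence we may normalize the coefficient vectors of the differential equations to unit length. A subsequence of these vectors converges, the functions converge weakly, and the weak limit solves the limiting equation.

The minimizer is nonzero because $(e^{-\tau},g)>0$. Write its transform in lowest terms, with denominator $q(s)=\prod_{k=1}^d(s+\lambda_k)$, where $d\le m$ and $\operatorname{Re}\lambda_k>0$. Varying numerator and denominator shows that $(v,g)=(v,f)$ whenever $\hat v=U/q^2$ with $\deg U<2d$. Here

$$(v,g)=\frac1{\sqrt\pi}\int_1^{e^L}\frac{U(\lambda)}{q(\lambda)^2}\frac{d\lambda}{\sqrt\lambda},$$

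and $(v,f)=0$ if $q(-s)$ divides $U(s)$. Thus $q(-s)$ is an orthogonal polynomial for a positive weight on $[1,e^L]$. Its zeros $\lambda_k$ are simple and lie in that interval.

Consequently $f=\sum_kc_ke_{u_k}$ with $u_k\in[0,L]$. Choosing $U=[q(-s)/(s-\lambda_k)]^2$ shows that $c_k>0$. We add zero coefficients if $d<m$ and rescale so that $\sum_kc_k=1$.

By Eqs. (17) and (22), $(f,g)\le\sqrt{2\pi}$. It remains to prove

$$\|f\|_2^2=\sum_{k,l}c_kc_l\operatorname{sech}\frac{u_k-u_l}2\ge[1-o(1)]\frac{2\pi}{\Lambda_m}. \tag{C1}$$

### 2. Weighted points on a circle

The left side of Eq. (C1) is the energy of $m$ repelling charges whose sizes may also vary. We adapt the interpolation method that Cohn and Kumar used for equal charges [19].

Let $F(\vartheta)=(1+\cos\vartheta)^j$ with an integer $j\ge0$. We claim that, for any angles $\vartheta_1,\dots,\vartheta_m$,

$$\sum_{k,l}c_kc_lF(\vartheta_k-\vartheta_l)\ge\frac1m\sum_{k=0}^{m-1}F(2\pi k/m). \tag{C2}$$

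This is trivial for $m=1$. Otherwise, let $x_1\le\dots\le x_{m-1}$ be the numbers $\cos(2\pi k/m)$, $1\le k<m$. Every value except $-1$ occurs twice. Let $\psi(\vartheta)$ be the Hermite interpolant of $(1+x)^j$ at these nodes, a polynomial of degree at most $m-2$ in $x=\cos\vartheta$.

All derivatives of $(1+x)^j$ are nonnegative on $[-1,1]$. The remainder formula therefore gives $\psi\le F$. Newton's formula expresses $\psi$ as a nonnegative combination of the products $\prod_{a\le k}(x-x_a)$.

With $z=e^{i\vartheta}$, such a product is $(2z)^{-k}$ times a monic polynomial in $z$. Its zeros, counted with multiplicity, form two possibly empty arcs of consecutive $m$th roots of unity. Each arc is symmetric about $-1$ and omits $1$. For an arc of $l<m$ roots, the $q$-binomial theorem gives

$$\prod_{a=0}^{l-1}\left(z+e^{i\pi(2a-l+1)/m}\right)=\sum_{k=0}^lz^k\prod_{a=1}^k\frac{\sin[\pi(l-k+a)/m]}{\sin(\pi a/m)}.$$

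All these coefficients are positive. Hence $\psi$ has nonnegative Fourier coefficients.

The constant coefficient of $\psi$ is $\psi_0=m^{-1}\sum_{k=0}^{m-1}\psi(2\pi k/m)$, because its degree is less than $m$. We conclude that

$$\sum_{k,l}c_kc_lF(\vartheta_k-\vartheta_l)\ge[F(0)-\psi(0)]\sum_kc_k^2+\psi_0\ge\frac{F(0)-\psi(0)}m+\psi_0.$$

Since $\psi=F$ at $2\pi k/m$ for $1\le k<m$, this is Eq. (C2).

### 3. Return to the line

Put $L'=L+4\ln L$ and $\vartheta=2\pi u/L'$, and now let

$$F(\vartheta)=\sum_{l\in\mathbb Z}\operatorname{sech}\frac{u+lL'}2.$$

The function $\operatorname{sech}(u/2)$ is a positive mixture of Gaussians. It equals $\langle e^{-u^2t_*/8}\rangle$, where $t_*$ is the exit time of a standard Brownian motion from $(-1,1)$.

By Poisson summation and Jacobi's triple product, a periodized Gaussian is a positive multiple of

$$\prod_{k\ge1}\left[(1-q^{2k-1})^2+2q^{2k-1}(1+\cos\vartheta)\right]$$

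for some number $0<q<1$. Thus $F$ is a power series in $1+\cos\vartheta$ with nonnegative coefficients, and Eq. (C2) holds for it. Its right side equals $\Theta(L'/m)/m$.

For $|u|\le L$, periodization adds at most $C/L^2$ to $\operatorname{sech}(u/2)$. By Eq. (6), $h\Theta(h)$ is increasing. Therefore

$$\|f\|_2^2\ge\frac{\Theta(L'/m)}m-\frac C{L^2}\ge\frac L{L'}\,\frac{2\pi}{\Lambda_m}-\frac C{L^2}.$$

Since $\Lambda_m\le L$, this proves Eq. (C1) uniformly in $m$, and with it Lemma 2. ∎
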